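# How long must Chain of Thought think to find the nearest prototype?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought (CoT) has been modeled as a tree of small classifiers, in which $n$ steps with $m$ classes each select among $m^n$ answers. We ask whether a generic classification task can be written this way. Our task is to label a uniform point of the $d$-dimensional sphere by the nearest of $N$ random prototypes. Each step is a linear classifier whose weights may depend arbitrarily on the prototypes. For fixed $n\ge2$, with $N>m$ both exponential in $d$, the best tree has vanishing error if $N^{2/d}$ stays below $1+m^{2n/d}-m^{2(n-1)/d}$, and vanishing accuracy if it stays above. In particular, $m^n$ answers are out of reach. We find the exact exponent of the least error, and a second threshold at which the error becomes zero. For $2\le m\le e^d$ and $(md)^{10}\le N\le d^d$, we determine the depth needed for constant error to within $O(d/\log m)$ steps. When $2^d\le N\le d^d$, a binary tree needs $(d/\log d)^{d/2}e^{O(d)}$ leaves per answer. The bounds are attained by a tree that first locates the prompt, ignoring the prototypes, and then compares a shortlist.

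## 1 Introduction

Language models often answer more accurately when they first write out intermediate steps (Wei et al., 2022). Nadgir, Balasubramanian and Chaudhari (2026) explain this by viewing CoT as a tree. One classification problem with $N=m^n$ classes is replaced by $n$ problems with $m$ classes each, and each of these is easier to learn. They use the word "thinking" for additional depth, which gives several leaves the same answer. They test their scaling law on, among other data, a teacher that labels a point of the sphere by its nearest random prototype. They test the benefit of decomposition on a different task, which is built from a tree. This leaves a question between the two experiments: does the teacher have a decomposition, and how much thinking does it take?

Counting parameters does not settle this. A tree with $N$ leaves has at least as many weights as the teacher, and all of them can be fitted to the prototypes. On a circle, binary search decomposes the task with no redundant leaves. In high dimensions, however, a step that splits the prompts into a few groups may also split most of the classes, and later steps must then undo the damage.

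We first give a tree that spends its early steps locating the prompt and its last steps comparing nearby prototypes. We then prove a matching lower bound for all trees, however they are fitted. Suppose that $n\ge2$ is fixed, $m^{2/d}\to\mu$ and $N^{2/d}\to\nu$, with $1<\mu<\nu$. The outcome depends on one number,

$$\xi_*=\sqrt{(\mu^{n-1}-1)(\nu-1)}-\sqrt{\mu^{n-1}(\nu-\mu)}.$$

The least error tends to one if $\xi_*<0$, is $(1-\xi_*^2)^{d/2}e^{o(d)}$ if $0<\xi_*<1$, and is zero if $\xi_*>1$ (Theorem 6). We next treat smaller degrees (Theorem 7). For $m$ polynomial in $d$ and $2^d\le N\le d^d$, the least depth that gives constant error satisfies

$$n\log m=\log N+\frac d2\log\frac d{\log d}+O(d).$$

If also $m\ge d^5$, demanding zero error doubles the second term. The lower bound in this range also holds when each step is a ReLU network of polynomial size.

The shortlist construction and the use of isoperimetry come from the literature on nearest neighbor search, which we discuss in Section 7. Our contribution is the exact error exponent and the two thresholds for trees that depend on the data, together with the depth law at small degree.

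## 2 One number decides whether the answer stays on a shortlist

Let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$. The prompt $x$ and the prototypes $w_1,\dots,w_N$ are drawn independently from $\sigma$. The correct answer is

$$y^*(x)=\arg\max_i\,\langle w_i,x\rangle .$$

A *tree* of degree $m$ and depth $n$ has a classifier $S^d\to\{1,\dots,m\}$ at each internal node and an answer at each leaf. The prompt starts at the root and moves to the child chosen by each classifier. Unless stated otherwise, the classifiers are *linear*: they return the index of the largest of $m$ affine functions of $x$, with ties going to the smallest index. A node may use fewer than $m$ classes, so a shallow tree can be padded to any greater depth.

The error of a tree is the measure of the prompts on which it disagrees with $y^*$. Given the prototypes, let $E_n$ be the infimum of the error at depth $n$. Let $n_\delta$ be the least depth at which some tree has error at most $\delta$. Throughout, $d$ is sufficiently large and logarithms are natural. "With high probability" (w.h.p.) means with probability over the prototypes tending to one as $d\to\infty$.

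**We begin with the geometry of caps.** Write $C(o,\theta)$ for the closed cap with center $o$ and angular radius $\theta$, and $v(\theta)$ for its measure. For $0<\theta'\le\theta\le\pi/2$, Appendix A.1 gives

$$\frac{\sin^d\theta}{3\sqrt d}\le v(\theta)\le\sin^d\theta,\qquad \frac{v(\theta')}{v(\theta)}\le\Big(\frac{\sin\theta'}{\sin\theta}\Big)^d. \tag{1}$$

Let $\zeta$ be one coordinate of a uniform point on $S^{d-1}$, and put $\Psi(t)=\mathbb P(\zeta>t)$. Then $\Psi(-t)=1-\Psi(t)$, and $\Psi(t)=0$ for $t\ge1$. By (1),

$$\frac{(1-t^2)^{(d-1)/2}}{3\sqrt d}\le\Psi(t)\le(1-t^2)^{(d-1)/2}\qquad(0\le t\le1). \tag{2}$$

Suppose $x$ is at angle $a$ from $o$, and $w$ is at angle $b$ from $x$ in a uniformly random direction. The spherical law of cosines shows that $\langle w,o\rangle$ is distributed as $\cos a\cos b-\zeta\sin a\sin b$. Hence

$$\mathbb P\big(w\notin C(o,\gamma)\big)=\Psi\big(\xi(a,b,\gamma)\big),\qquad \xi(a,b,\gamma)=\frac{\cos a\cos b-\cos\gamma}{\sin a\sin b}. \tag{3}$$

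Here $o$ will be an estimate of the prompt, $w$ the correct prototype, and $C(o,\gamma)$ the shortlist.

For $0<a\le\pi/2$ and $0<b<\gamma\le\pi/2$, put $u=\sin a\cot b$ and $\lambda=\sin^2\gamma/\sin^2b-1$. Writing the numerator of $\xi$ as $(\cos b-\cos\gamma)-(1-\cos a)\cos b$ gives

$$\xi=\frac\lambda u\cdot\frac{\cos b}{\cos b+\cos\gamma}-\frac u{1+\cos a},\qquad\text{so}\qquad \frac\lambda{2u}-u\le\xi\le\frac\lambda u-\frac u2. \tag{4}$$

**No other shape keeps the answer on a shortlist more often.** Fix $\alpha,\beta,\gamma\in(0,\pi/2]$. Draw $X$ uniformly from $C(o,\alpha)$, draw $W$ uniformly from $C(X,\beta)$, and define $q=\mathbb P(W\notin C(o,\gamma))$. Let $\bar\xi$ be the maximum of $\xi(a,b,\gamma)$ over

$$a\le\alpha,\quad b\le\beta,\quad \sin^da\ge\tfrac1d\sin^d\alpha,\quad \sin^db\ge\tfrac1d\sin^d\beta. \tag{5}$$

**Lemma 1.** (a) $q\ge(1-2/d)\,\Psi(\bar\xi)$.

(b) Let $\sigma(Q)\ge v(\alpha)$ and $\sigma(B)=v(\gamma)$. If $X$ is uniform in $Q$ and $W$ is uniform in $C(X,\beta)$, then $\mathbb P(W\notin B)\ge q$.

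*Proof.* By (1), the angles $a=\angle(X,o)$ and $b=\angle(W,X)$ satisfy (5) with probability at least $1-2/d$. Part (a) follows from (3).

For (b), replace $Q$ by a subset of measure $v(\alpha)$ on which $\mathbb P(W\in B\mid X=x)$ is largest. This cannot decrease $\mathbb P(W\in B)$. The inequality of Baernstein and Taylor (1976) states that, for bounded nondecreasing $\phi$, the integral $\int_Q\int_B\phi(\langle x,w\rangle)\,d\sigma\,d\sigma$ does not decrease when $Q$ and $B$ are replaced by concentric caps of the same measures. Apply it with $\phi(t)=\mathbf 1\{t\ge\cos\beta\}$. ∎

## 3 A tree can locate the prompt first and compare prototypes afterwards

Say that a tree *localizes to radius $\alpha$* if it does not depend on the prototypes and the prompts reaching each leaf lie in a cap of radius $\alpha$. Such a tree needs about $\sin^{-d}\alpha$ leaves. The following lemma, proved in Appendix A.2, shows that linear steps nearly achieve this.

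**Lemma 2.** (a) If $m\ge d^4$, then $j\ge1$ steps can localize to the radius $\alpha$ given by $\sin\alpha=(d^3/m)^{j/(d+1)}$.

(b) If $2\le m\le e^d$ and $d^{-3}\le\sin\alpha<1$, one can localize to radius $\alpha$ in $j$ steps, where $j\log m\le d\log(1/\sin\alpha)+O(d)$.

**We now attach a shortlist to each leaf.** It consists of the $s$ prototypes nearest to the center of the leaf's cap. One linear step compares the current best candidate with $m-1$ new ones. So $\lceil(s-1)/(m-1)\rceil$ further steps find the best prototype on the shortlist.

**Proposition 3.** Suppose that a tree localizes to radius $\alpha\le\pi/2$, and that both $N$ and its number of leaves are at most $\exp(d^{3/2})$. Let $0<A<s/2\le N/2$, and define $\beta,\gamma$ by $v(\beta)=A/N$ and $v(\gamma)=s/(2N)$. Assume that $\xi=\xi(\alpha,\beta,\gamma)\ge0$. After the shortlists are attached:

(a) the expected error is at most $e^{-A}+e^{-s/6}+\Psi(\xi)$;

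(b) if $A=d^3$, the error is at most $d\,\Psi(\xi)$ w.h.p.

*Proof.* Let $x$ reach a leaf with center $o$. An error requires one of three events:

1. No prototype lies in $C(x,\beta)$.
2. More than $s$ prototypes lie in $C(o,\gamma)$.
3. The nearest prototype to $x$ lies in $C(x,\beta)$ but not in $C(o,\gamma)$.

The first has probability at most $e^{-A}$. The second has probability at most $e^{-s/6}$, by Chernoff's bound. For the third, the direction from $x$ to its nearest prototype is uniform and independent of the distance, so (3) applies. Since $\xi\ge0$, decreasing $a$ below $\alpha$ or $b$ below $\beta$ only increases $\xi(a,b,\gamma)$. The third event therefore has probability at most $\Psi(\xi)$. This proves (a).

For (b), recall the $\varepsilon$-net theorem (Blumer et al., 1989). In a class of VC dimension $V$, a sample of size $N$ meets every set of measure at least $\varepsilon$ with probability at least $1-\eta$, provided that $N\varepsilon\ge C(V\log(2/\varepsilon)+\log(1/\eta))$ for an absolute constant $C$. Caps have VC dimension at most $d+2$, and here $N\varepsilon=d^3$. So w.h.p. the first event occurs for no prompt. Since $s>2d^3$, a union bound shows that w.h.p. the second occurs at no leaf. Apply Markov's inequality to the measure of the prompts for which the third occurs. ∎

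## 4 A tree fitted to the prototypes misses the answer for the same reason

We prove the lower bound for steps that need not be linear. Let $\mathcal H$ be a family of Borel sets, chosen before the prototypes are drawn, that contains every decision region of every step. Let $V$ be an upper bound on its VC dimension, with

$$V\ge V_0=2(d+2)\,m\log_2(3m).$$

Intersections of at most $m$ half-spaces have VC dimension at most $V_0$ (Blumer et al., 1989). For linear steps we can therefore take $V=V_0$.

In this section we assume that $N$ and $m^n$ are at most $\exp(d^{3/2})$, and that $K:=Vd^7\le N/2$. Put $M=m^{n-1}$. For $A\in\{1/2,\log d\}$, define three angles by

$$v(\alpha)=\frac1{dM},\qquad v(\beta)=\frac AN,\qquad v(\gamma)=\frac KN. \tag{6}$$

Let $q$ be the corresponding probability from Section 2, and write $C_i=C(w_i,\beta)$. A *cell* is an intersection of $n-1$ members of $\mathcal H$ with at most $m$ half-spaces.

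**We first show that every large cell overlaps the caps of prototypes outside any short list.**

**Lemma 4.** W.h.p., every cell $Q$ with $\sigma(Q)\ge v(\alpha)$ and every set $L$ of at most $m$ indices satisfy

$$\sum_{i\notin L}\sigma(Q\cap C_i)\ \ge\ (1-2/d)\,qA\,\sigma(Q)-2Ne^{-d^2}. \tag{7}$$

*Proof.* First fix $Q$, and let $F(w)=\sigma(Q\cap C(w,\beta))$. Choose a set $B$ of measure $K/N$ and a level $\theta\ge0$ such that $F\ge\theta$ on $B$ and $F\le\theta$ off $B$. In Lemma 1(b), the density of $W$ is $F/(\sigma(Q)v(\beta))$. That lemma therefore gives

$$N\int_{B^c}F\,d\sigma\ge qA\,\sigma(Q).$$

If $\theta=0$, then $q=0$ and there is nothing to prove. Otherwise, the variables $Z_i=\min\{F(w_i)/\theta,1\}$ are independent and lie in $[0,1]$. Their sum has mean

$$S=K+\frac N\theta\int_{B^c}F\,d\sigma .$$

In particular, $S\ge K$ and $\theta S\ge qA\sigma(Q)$. By Chernoff's bound, $\sum_iZ_i\ge(1-1/d)S$ except with probability $e^{-S/(2d^2)}\le e^{-Vd^5/2}$. Deleting $m\le S/d$ terms loses at most $S/d$. So, for all $L$ at once,

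$$\sum_{i\notin L}F(w_i)\ge(1-2/d)\,\theta S\ge(1-2/d)\,qA\,\sigma(Q). \tag{8}$$

To make this uniform in $Q$, measure the distance between sets by $\sigma(Q\triangle Q')$. Haussler (1995) shows that a family of VC dimension at most $V$ has an $\varepsilon$-cover with at most $e(V+1)(2e/\varepsilon)^V$ members. A cell is an intersection of $n\le2d^{3/2}$ sets from such families. Taking $\varepsilon=e^{-d^2}/(2n)$, we cover all cells by at most $\exp(Vd^4)$ balls of radius $e^{-d^2}/2$.

From each ball that contains a cell of measure at least $v(\alpha)$, choose one such cell. By a union bound, (8) holds for all chosen cells w.h.p. Replacing a cell by the chosen cell in its ball changes each side of (8) by at most $Ne^{-d^2}$. This gives (7). ∎

**We next turn overlap into error.** A cell can be fitted closely to a prototype on its own list, so we cannot bound the contribution of the listed prototypes one cell at a time. We use instead that the caps $C_i$ have total measure exactly $A$.

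**Proposition 5.** W.h.p., every tree of degree $m$ and depth $n$ with decision regions in $\mathcal H$ satisfies the following.

(a) With $A=\log d$, its accuracy is at most $d^{-1/2}+(1-q+4/d)\log d$.

(b) With $A=1/2$, its error is at least $q/(5d^2)-e^{-d^2/2}$.

*Proof.* The $M$ nodes at depth $n-1$ partition the sphere into cells $Q$. Let $L_Q$ be the set of at most $m$ answers below $Q$.

(a) The cells of measure below $v(\alpha)$ have total measure at most $1/d$. Sum (7) over the other cells, and subtract the result from $\sum_Q\sum_i\sigma(Q\cap C_i)=A$. Since $MN\le\exp(2d^{3/2})$, this gives

$$\sum_Q\sum_{i\in L_Q}\sigma(Q\cap C_i)\le A(1-q+3/d)+2MNe^{-d^2}\le A(1-q+4/d).$$

A correctly answered prompt in $Q$ lies either in some $C_i$ with $i\in L_Q$, or in no cap at all. The set of prompts in no cap has expected measure at most $e^{-A}=1/d$. Its measure is therefore at most $d^{-1/2}$ w.h.p.

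(b) Let $Q'=Q\setminus\bigcup_{i\in L_Q}C_i$, which is again a cell, and let $G$ be the union of the sets $Q'$. The caps cover at most half of the sphere, so $\sigma(G)\ge1/2$. The sets $Q'$ of measure at least $v(\alpha)$ thus have total measure at least $1/2-1/d$. Let $R(x)$ be the number of caps containing $x$. Summing (7) over these sets gives

$$\int_GR\,d\sigma\ge q/5-2MNe^{-d^2}.$$

If $x\in Q'$ and $R(x)\ge1$, then some prototype is closer to $x$ than every prototype in $L_Q$, so the tree errs at $x$. With $j=d^2$, it follows that

$$\int_GR\,d\sigma\le j\cdot\text{error}+\int R\,\mathbf 1\{R\ge j\}\,d\sigma .$$

Since $R\,\mathbf 1\{R\ge j\}\le j\binom Rj$, the last integral has expectation at most $j\binom Nj(2N)^{-j}\le e^{-2d^2}$. It does not depend on the tree, and it is at most $e^{-d^2}$ w.h.p. Combining the two displays proves (b). ∎

**Remark 1 (Which steps does this cover?).** The proof restricts only the complexity of a single path. Every node may have its own weights, and the last step may be any function with $m$ values. The decision regions of a fixed ReLU architecture have VC dimension polynomial in the number of weights (Bartlett et al., 2019), so such networks are also covered. Some restriction is necessary: a step as large as the teacher can compute $y^*(x)$ and emit one of its base-$m$ digits.

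## 5 At exponential degree, there is one threshold for small error and another for zero error

The angles in Sections 3 and 4 correspond to cap measures that differ by factors $e^{o(d)}$ when $m$ is exponential in $d$. The two bounds therefore meet.

**Theorem 6.** Fix $n\ge2$. Suppose that $m^{2/d}\to\mu$ and $N^{2/d}\to\nu$, where $1<\mu<\nu<\infty$, and let

$$\xi_*=\sqrt{(\mu^{n-1}-1)(\nu-1)}-\sqrt{\mu^{n-1}(\nu-\mu)}.$$

1. If $\xi_*<0$, then $E_n\to1$ in probability.
2. If $0<\xi_*<1$, then $\frac2d\log E_n\to\log(1-\xi_*^2)$ in probability.
3. If $\xi_*>1$, then w.h.p. some tree has zero error.

The lower bounds in 1 and 2 also hold for steps from any family $\mathcal H$ of VC dimension at most $me^{o(d)}$.

*Proof.* Define acute angles by

$$\sin^2\alpha_*=\mu^{1-n},\qquad\sin^2\beta_*=1/\nu,\qquad\sin^2\gamma_*=\mu/\nu .$$

Substitution in (3) gives $\xi(\alpha_*,\beta_*,\gamma_*)=\xi_*$.

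For the upper bounds, use Lemma 2(a) with $j=n-1$, followed by Proposition 3(b) with $s=m$. The shortlist takes one step. By (1), the three angles converge to $\alpha_*,\beta_*,\gamma_*$. If $\xi_*>0$, the error is therefore at most $d\,\Psi(\xi_*+o(1))$ w.h.p. By (2), this proves 3 and the upper bound in 2.

For the lower bounds, take $V=me^{o(d)}$ with $V\ge V_0$. For both values of $A$, the angles in (6) have the same three limits, and the region (5) shrinks to the point $(\alpha_*,\beta_*)$. Lemma 1(a) gives $q\ge(1-2/d)\Psi(\xi_*+o(1))$. If $\xi_*<0$, then $1-q\le3/d$, and Proposition 5(a) proves 1. If $0<\xi_*<1$, Proposition 5(b) and (2) give the lower bound in 2. ∎

**The two thresholds have a geometric meaning.** The condition $\xi_*>0$ reads $\cos\gamma_*<\cos\alpha_*\cos\beta_*$, which is the spherical Pythagorean relation. It is equivalent to

$$\nu<1+\mu^n-\mu^{n-1}. \tag{9}$$

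The condition $\xi_*>1$ reads $\gamma_*>\alpha_*+\beta_*$, which is the triangle inequality. For most prompts, the localization error and the displacement to the answer are nearly orthogonal. To be right on every prompt, the tree must also allow for them to be aligned.

**Remark 2 (Can the teacher be decomposed without thinking?).** Not in this regime. The choice $N=m^n$ gives $\nu=\mu^n$, which violates (9) for every $n\ge2$, so the accuracy tends to zero. For example, take the degree $m=e^{d/2}$ singled out by Nadgir et al. Two steps have $m^2$ leaves. They can serve about $m^{1.735}$ answers with vanishing error, and about $m^{1.092}$ answers with zero error.

**Remark 3 (When is one extra step enough?).** Take $N=m^{n-1}$ with $n\ge3$. Then (9) becomes $\mu^{n-1}(2-\mu)<1$. One step of thinking therefore suffices at every fixed depth exactly when $\mu\ge2$. The critical degree for this property is $2^{d/2}$.

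## 6 A single law gives the depth from binary to exponential degree

When $m$ is small, the depth grows with $d$ and the shortlist cap is only slightly wider than the distance to the nearest prototype. We use (4) to compare the two bounds in this range.

**Theorem 7.** Let $2\le m\le e^d$, $(md)^{10}\le N\le d^d$ and $0\le\delta\le0.99$, all possibly depending on $d$. Put $k=\log(md)$, $\ell=\min\{d,\log(1/\delta)\}$, and

$$\Lambda=\frac d2\log\big(N^{2/d}-1\big)+\frac d2\log\frac{d\,(k+\ell)}{k^2}.$$

1. W.h.p., $n_\delta\log m\ge\Lambda-O(d)$.
2. If $m\ge d^5$ or $\delta\ge d^{-1/2}$, then w.h.p. $n_\delta\log m\le\Lambda+O(d)$.

The implied constants are absolute. For fixed $p\ge2$ and $N\ge(md)^{p+8}$, part 1 also holds for steps from any family of VC dimension at most $(md)^p$, with a constant depending on $p$.

*Proof.* Write $\nu=N^{2/d}$ and $t=\sqrt{(k+\ell)/d}$. Then

$$\Lambda=d\log\big(\sqrt{\nu-1}\cdot dt/k\big).$$

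We will use $k\le2d$, $\sqrt{k/d}\le t\le2$, and $20k/d\le\nu-1\le d^2$.

*Upper bound.* Take $s=\max\{m,d\}$. Take $A=d^3$ if $m\ge d^5$, and $A=\log d$ otherwise. Comparing the shortlist adds $O(d)$ to $n\log m$. Localize to the radius

$$\sin\alpha=\frac{k}{20\,dt\sqrt{\nu-1}}\in[d^{-3},1).$$

By Lemma 2(b), the whole tree has $n\log m\le\Lambda+O(d)$.

Let $\beta,\gamma$ be as in Proposition 3. By (1),

$$(\sin\gamma/\sin\beta)^d\ge\frac{s}{6A\sqrt d}\ge s^{1/4}.$$

Since $\log s\ge k/2$, the quantity $\lambda$ in (4) is at least $k/(4d)$. Also $\sin^d\beta\ge1/N$, so $u\le k/(20dt)$. Now (4) gives $\xi\ge\frac52t-\frac1{20}t\ge2t$. By (2), $\Psi(\xi)\le e^{-k-\ell}$, and $\Psi(\xi)=0$ when $\ell=d$.

If $m\ge d^5$, Proposition 3(b) gives error at most $d\,\Psi(\xi)\le\delta$ w.h.p. Otherwise, Proposition 3(a) gives expected error $O(1/d)$, so the error is at most $d^{-1/2}\le\delta$ w.h.p.

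*Lower bound.* Take $V=(md)^p$, with $p=2$ for linear steps. Then $V\ge V_0$ and $K\le N/2$. For a given depth $n$, put $U=m^{-(n-1)/d}\sqrt{\nu-1}$. For either value of $A$, equations (1) and (6) show that throughout the region (5),

$$\sin^da\ge\frac1{d^2M},\qquad\frac1{2dN}\le\sin^db\le\frac dN,\qquad\sin^d\gamma\le\frac{3\sqrt d\,K}N.$$

Thus $1+\lambda\le(6d^{3/2}K)^{2/d}$, which gives $\lambda\le C_1k/d$ with $C_1$ depending only on $p$. Because $N\ge d^2$, convexity of the exponential gives $d^{2/d}-1\le(\nu-1)/2$. Therefore

$$\cot^2b\ge(N/d)^{2/d}-1\ge(\nu-1)/3,$$

and hence $u\ge U/2$. By (4),

$$\bar\xi\le\frac{2C_1k}{dU}-\frac U4. \tag{10}$$

Let $C_2$ be a sufficiently large constant, and let $n\ge1$ be the largest depth for which $U\ge C_2k/(dt)$. If there is none, then $\Lambda\le d\log C_2$ and we are done. For this $n$ we have $M\le d^{2d}$, so Section 4 applies. We claim that w.h.p. every tree of depth $n$ has error greater than $\delta$.

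If $\ell\le10k$, then $U\ge C_2\sqrt{k/(11d)}$, and (10) gives $\bar\xi\le-2\sqrt{k/d}$. Lemma 1(a) and (2) yield $1-q\le3/d$. By Proposition 5(a), the accuracy tends to zero.

If $\ell>10k$, then $U\ge C_2k/\sqrt{1.1\,d\ell}$, and (10) gives $\bar\xi\le\frac12\sqrt{\ell/d}\le\frac12$. Lemma 1(a) and (2) yield $q\ge e^{-\ell/4}/(4\sqrt d)$. Since $10\log d<\ell\le d$, Proposition 5(b) shows that the error is at least

$$\frac{e^{-\ell/4}}{20\,d^{5/2}}-e^{-d^2/2}>e^{-\ell}\ge\delta .$$

This proves the claim, so $n_\delta>n$. The maximality of $n$ gives $n\log m>\Lambda-d\log C_2$. ∎

**Remark 4 (How many leaves does each answer need?).** Within the range of Theorem 7, suppose that $N\ge2^d$. The first term of $\Lambda$ is then $\log N+O(d)$. For fixed $\delta>0$, and for zero error respectively,

$$\frac{m^{n_\delta}}N=\Big(\frac d{\log(md)}\Big)^{d/2}e^{O(d)},\qquad\frac{m^{n_0}}N=\Big(\frac d{\log(md)}\Big)^{d}e^{O(d)}.$$

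The second formula assumes $m\ge d^5$; for smaller $m$ it is a lower bound. A binary tree for $2^d$ answers and constant error has depth $(\frac12+o(1))\,d\log_2d$, although $d$ steps suffice to name an answer. Almost all of its depth is thinking.

**Remark 5 (What if there are few answers?).** For $(md)^{10}\le N\le2^d$ and fixed $\delta>0$, the law becomes

$$n_\delta\log m=\frac d2\log\frac{\log N}{\log(md)}+O(d).$$

Once $\log N$ is a large multiple of $\log(md)$, the depth is set mainly by the dimension of the prompt. It grows only doubly logarithmically with the number of answers.

## 7 Discussion

**What thinking does on this task.** Nadgir et al. (2026) study the cost of learning a task that already has a tree. We study the cost of having a tree at all. The quantity $m^{2/d}$ and degrees of size $e^{\Theta(d)}$ appear in both analyses, through different mechanisms. In their model, thinking helps only above a critical degree. On the teacher, redundant leaves are forced by geometry, and the number needed per answer is largest at small degree. The same conclusions apply to a hierarchical softmax with linear nodes (Morin and Bengio, 2005) when it is decoded along a single path.

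**Shortlists that do not depend on the data.** Quantizing a query and then scanning a list is a standard method. Willems (2009) found the optimal trade-off between the number of clusters and their size in biometric identification, when the clustering does not see the database. Threshold (9) is a spherical analogue of his trade-off. Cap calculations like (3) underlie the filters of Laarhoven (2015). Andoni et al. (2017) prove lower bounds for lists whose query regions are chosen independently of the data, and Kirshanova and Laarhoven (2021) use spherical rearrangement in that model. These bounds do not cover a tree whose regions are fitted to the prototypes.

**Structures that depend on the data.** Andoni and Razenshteyn (2016) allow data-dependent hashing, and exclude the Voronoi diagram by limiting the description length of the hash functions. Our trees may be larger than the database. Pestov (2008) uses VC theory to prove superpolynomial lower bounds for metric trees.

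The closest argument to ours is the path sampling method of Panigrahy, Talwar and Wieder (2010). It combines an expansion inequality with a union bound over what one path can read, and Lemma 4 follows that plan. Their randomized bound concerns constant success probability on a query planted near one database point. Their deterministic bound assumes that the database points have disjoint neighborhoods, which fails for our caps. The truncation in Lemma 4 and the two counting arguments in Proposition 5 handle overlapping caps at every level of error. This yields the exact error exponent, accuracy tending to zero beyond (9), and the separate threshold for zero error.

**What remains open.** We do not prove the upper bound in Theorem 7 when both $m<d^5$ and $\delta<d^{-1/2}$. In that range, our argument needs a shortlist too long to scan within the stated error term. We also do not treat the boundary values $\xi_*\in\{0,1\}$, trees charged only for their average depth, or decoders that follow several branches.

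## A Details of the geometric estimates

### A.1 The measure of a cap

We have $v(\theta)=I^{-1}\int_0^\theta\sin^{d-1}z\,dz$, where $I=\int_0^\pi\sin^{d-1}z\,dz$. The inequality $\cos z\le e^{-z^2/2}$ on $[-\pi/2,\pi/2]$ gives $I\le\sqrt{2\pi/(d-1)}$. Inserting a factor $\cos z$ in the numerator gives $v(\theta)\ge\sin^d\theta/(dI)$. This implies the lower bound in (1) for $d\ge4$.

For the ratio, put $\rho=\sin\theta'/\sin\theta$ and substitute $\sin z'=\rho\sin z$. Then $dz'=\rho(\cos z/\cos z')\,dz\le\rho\,dz$, so $v(\theta')\le\rho^dv(\theta)$. The case $\theta=\pi/2$ gives the upper bound in (1).

### A.2 Linear steps can localize the prompt

The unit vectors in a Euclidean ball of radius $\rho<1$ lie in a cap of radius $\arcsin\rho$. Indeed, they make an acute angle with the center of the ball, and lie within distance $\rho$ of the line through it and the origin. To prove Lemma 2, it therefore suffices to confine $x$ to a small ball in $\mathbb R^{d+1}$.

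**Part (a).** Rogers (1963) proved that, for $T>1$, a ball of radius $T$ in $\mathbb R^{d+1}$ can be covered by $O(d^{5/2})\,T^{d+1}$ unit balls. Any ball can thus be covered by $m$ balls whose radius is smaller by a factor $(m/d^3)^{1/(d+1)}$. Choosing the nearest center $c$ is a linear step, since it maximizes $\langle c,x\rangle-|c|^2/2$. Start from the unit ball and repeat $j$ times.

**Part (b).** Suppose first that $\log m\ge\sqrt d$. Part (a) gives

$$j\log m\le(d+1)\log(1/\sin\alpha)\,\frac{\log m}{\log m-3\log d}+\log m .$$

This is $d\log(1/\sin\alpha)+O(d)$, because $\log(1/\sin\alpha)\le3\log d$.

Now suppose that $\log m<\sqrt d$, and put $r=\lfloor\log_2m\rfloor$. Charge $\log m$ for each step. One step can find the signs of $r$ affine functions $f_1,\dots,f_r$, by maximizing $\sum_i\pm f_i(x)$ over the $2^r$ sign patterns. A round of $h$ nonadaptive sign tests therefore costs at most

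$$h(1+1/r)\log2+\log m. \tag{11}$$

First find the sign of every coordinate. Then, for $i=1,2,\dots$, test whether the absolute value exceeds $i/\sqrt{d+1}$, on those coordinates that passed the previous test. Since $|x|=1$, there are $O(\sqrt d)$ rounds, and round $i\ge2$ has at most $(d+1)/(i-1)^2$ tests. By (11), the total cost is $O(d)$. The prompt now lies in a known cube of diameter one.

Write $1/\sin\alpha=m^g\rho$, where $g\ge0$ is an integer and $1\le\rho<m$. One linear step can split one side of the current box into $m$ equal intervals. Do this $g$ times for each coordinate, at cost $(d+1)g\log m$. Then bisect all sides in each of $\lceil\log_2\rho\rceil\le r+1$ rounds. By (11), this costs $(d+1)\log\rho+O(d)$. The final cube has diameter at most $\sin\alpha$, and the total cost is $d\log(1/\sin\alpha)+O(d)$. ∎

## B Frequently asked questions

**1. Would sampling each step from a softmax help?**

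No. Sampling from a softmax is the same as adding independent Gumbel variables to the biases and taking the largest score. Conditional on these variables, the model is one of our trees. The lower bounds hold for all trees at once, so they also hold for the average over the sampling noise.

**2. Would more training data help?**

No. The lower bounds apply to a tree that knows the prototypes exactly, so they limit every training procedure. The upper bounds show that suitable weights exist. They make no claim about the data or time needed to learn them.

**3. Does this mean that CoT cannot decompose real tasks efficiently?**

No. Independent prototypes have no built-in hierarchy, and real tasks often do. The theorems give a baseline for a task without such structure. A task that admits a much shallower tree, with steps of comparable complexity, must have structure that the random teacher lacks.
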